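# A Short Proof of the Influence Function Expansion for Principal Lq Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract:** The asymptotic theory of Artemiou and Dong (2016) for the principal Lq support vector machine rests on a linear expansion of the estimator, their Theorem 2. We give a short, self-contained proof of this expansion for every $q>1$. One first-moment estimate replaces the calculation of the Hessian, the variance bound and the uniform convergence lemma of the standard argument. The theorem as printed omits some integrability conditions. We supply them, and show by examples that the printed conditions do not suffice. For $q\ge2$, the original conditions on the support and on conditional densities can be dropped.

**Keywords and phrases:** Bahadur representation, convexity, Lq support vector machine, sufficient dimension reduction.

## 1. Introduction

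A regression with many predictors becomes much easier to study when a few linear combinations carry all the information about the response. For a response $Y$ and a predictor $X\in\mathbb R^p$, sufficient dimension reduction looks for a $p\times d$ matrix $\beta$, $d<p$, with

$$Y\perp\!\!\!\perp X\mid\beta^{\top}X.\tag{1}$$

Sliced inverse regression (Li, 1991) estimates the column space of $\beta$ from the means of $X$ within slices of the response. Li, Artemiou and Li (2011) used instead the normal vectors of hyperplanes separating the slices. Artemiou and Dong (2016), henceforth AD, raised the hinge loss in that method to a power $q>1$.

The main asymptotic result of AD is their Theorem 2, which gives the influence function of the fitted hyperplane. They first compute the gradient and the Hessian of the population objective through three lemmas and two propositions. For the stochastic part they refer to Jiang, Zhang and Cai (2008) and Koo et al. (2008).

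The shortest earlier route known to us is the general theory of convex M-estimation, as in Haberman (1989), Niemiro (1992), Hjort and Pollard (1993) and Brunel (2025). In the form of Theorem 2.1 of Hjort and Pollard, it has four steps:

1. a quadratic expansion of the population objective;
2. a variance bound for the remainder;
3. the convexity lemma, which turns pointwise convergence of random convex functions into uniform convergence;
4. localization of the minimizer.

The first two steps are hypotheses of the general theorem, and still have to be proved for the Lq loss.

In this note we replace the first three steps by a single estimate. The loss depends on the parameter through one scalar, and its derivative is continuous when $q>1$. The error in linearizing the gradient at one observation can therefore be bounded over a whole ball *before* taking expectations. Dominated convergence shows that this bound has a small mean, and Markov's inequality does the rest.

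Neither of the two devices we use is new. Domination of a Taylor remainder goes back to Cramér (1946), and a version for almost surely differentiable functions is in Newey and McFadden (1994, Section 7). Our localization is the gradient form of the argument in Pollard (1991) and in Lemma 2 of Hjort and Pollard (1993). Our contribution is to show that they suffice for all $q>1$, including $q<2$, where the second derivative of the loss is unbounded. We also correct the hypotheses, since Theorem 2 of AD is false if its conditions are taken literally.

## 2. Principal Lq support vector machine

Fix $q>1$ and $\lambda>0$. Let $\tilde Y\in\{-1,1\}$ be a fixed function of $Y$ that takes both values with positive probability. As in Section 4 of AD, let $E(X)=0$ and $\Sigma=\mathrm{var}(X)$. Write $\theta=(\psi^\top,t)^\top$, $\Sigma^\dagger=\mathrm{diag}(\Sigma,0)$, $Z=\tilde Y(X^\top,-1)^\top$ and $a^+=\max(a,0)$. One observation contributes the loss

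$$m(\theta)=\theta^\top\Sigma^\dagger\theta+\lambda q^{-1}\{(1-\theta^\top Z)^+\}^q.\tag{2}$$

This function is convex and continuously differentiable, with gradient

$$s(\theta)=2\Sigma^\dagger\theta-\lambda Z\,g(1-\theta^\top Z),\qquad g(a)=(a^+)^{q-1}.$$

Let $E_n$ denote the average over an i.i.d. sample of size $n$. Let $\theta_0=(\psi_0^\top,t_0)^\top$ minimize $E\{m(\theta)\}$, and let $\hat\theta$ minimize $E_n\{m(\theta)\}$. Under condition (C1) below, both minimizers exist once the sample contains both labels. Indeed, the first term of (2) diverges with $\|\psi\|$, and for bounded $\psi$ the average of the second diverges with $|t|$.

## 3. Asymptotic results for LqSVM

Put $g'(a)=(q-1)a^{q-2}$ for $a>0$ and $g'(a)=0$ for $a\le 0$. Define

$$R=1-\theta_0^\top Z,\qquad S=s(\theta_0),\qquad A=2\Sigma^\dagger+\lambda g'(R)ZZ^\top,\qquad H=E(A).$$

Thus $H$ is the matrix in equation (14) of AD, evaluated at $\theta_0$; their $q\lambda^\dagger$ equals $\lambda$. We use three conditions.

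**(C1)** $X$ has a Lebesgue density, $E\|X\|^2<\infty$ and $E\|X\|^q<\infty$.

**(C2)** Either $q\ge2$, or $E\{\|Z\|^2g'(R)\}<\infty$ and $E\{\|Z\|\,g(R+\delta\|Z\|)I(R<0)\}=o(\delta)$ as $\delta\downarrow0$.

**(C3)** $E\|S\|^2<\infty$.

Section 4 compares these with the conditions of AD. For $\delta>0$, let

$$\rho_\delta=\|Z\|\sup_{|b|\le\delta\|Z\|}|g(R+b)-g(R)-g'(R)b|.$$

Taking $b=-h^\top Z$ shows that

$$\|s(\theta_0+h)-S-Ah\|\le\lambda\rho_\delta\qquad\text{for all }\|h\|\le\delta.\tag{3}$$

The only estimate we need is the following.

**Proposition 1** *Under (C1) and (C2), $H$ is finite and $E(\rho_\delta)=o(\delta)$ as $\delta\downarrow0$.*

It leads directly to the expansion in Theorem 2 of AD.

**Theorem 1** *Under (C1)–(C3), $H$ is positive definite and*

$$\hat\theta=\theta_0-H^{-1}\left[(2\psi_0^\top\Sigma,0)^\top-\lambda E_n\{Z(R^+)^{q-1}\}\right]+o_P(n^{-1/2}).\tag{4}$$

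*More generally, assume only (C1) and (C2), and let $E_nS=O_P(a_n)$ for positive constants $a_n\to0$. Then $\hat\theta=\theta_0-H^{-1}E_nS+o_P(a_n)$.*

Now take several labels $\tilde Y^1,\dots,\tilde Y^L$, obtained from fixed dividing points, and index the corresponding quantities by $r$. The estimated directions are the leading eigenvectors of $\hat M=\sum_r\hat\psi_r\hat\psi_r^\top$. Let $M=\sum_r\psi_{0r}\psi_{0r}^\top$, let $\xi_r$ consist of the first $p$ coordinates of $H_r^{-1}S_r$, and let $K_{p,p}$ be the commutation matrix. We recover the limit in Theorem 3 of AD.

**Corollary 1** *If (C1)–(C3) hold for each label, then $\sqrt n\,\mathrm{vec}(\hat M-M)$ converges in distribution to $N(0,\Lambda_1\Lambda_2\Lambda_1)$, where $\Lambda_1=I_{p^2}+K_{p,p}$ and $\Lambda_2=\sum_{r,i}\psi_{0r}\psi_{0i}^\top\otimes E(\xi_r\xi_i^\top)$.*

All proofs are in Appendix A.

## 4. Regularity conditions

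This section is not used in the proof of Theorem 1. Its purpose is to explain how that theorem relates to the original statement.

AD assume that $X$ has a density in each class, a convex open support, and finite moments of orders $2$ and $q-1$. For linearly independent $\psi$ and $\gamma$, let $U=\psi^\top X$ and $V=\gamma^\top X$, and let $f(u|v,\tilde y)$ be the density of $U$ given $(V,\tilde Y)$. Their Proposition 3 further requires

$$f(u|v,\tilde y)\le c_0(v,\tilde y),\qquad |1-\tilde y(u-t)-\epsilon v|^{q-1}\,|E(X_i|u,v,\tilde y)|\,f(u|v,\tilde y)\le c_i(v,\tilde y),\tag{5}$$

with integrable $c_0,\dots,c_p$, and continuity in $u$ of the corresponding signed products. We have written absolute values, as in their Lemma 2. The bounds are allowed to depend on $\psi,\gamma,t,\epsilon$. A bound uniform in $t$ would force $E(X|U,V,\tilde Y)=0$ and hence $V=0$, which is impossible.

What (C1)–(C3) add to this list is used tacitly by AD. The moment $E\|X\|^q$ is finite exactly when the population objective is finite everywhere, as one sees by taking $\theta$ to be plus or minus a coordinate vector. Condition (C3) says that the influence function has a finite variance, which their Theorem 3 uses. Condition (C2) says that $H$ is the Hessian it is claimed to be, as the next result shows.

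**Proposition 2** *Suppose (C1) holds and $1<q<2$.*

1. *(C2) holds if and only if $H$ is finite and $\theta\mapsto E\{s(\theta)\}$ has directional derivative $Hh$ at $\theta_0$ in every direction $h$.*
2. *(C2) holds if $E(\|Z\|^2|R|^{q-2})<\infty$.*
3. *The expectation in part 2 is finite if $p\ge2$ and (5) holds with $E\{c_0(V,\tilde Y)\}<\infty$ and $E\{|V|c_i(V,\tilde Y)\}<\infty$ for $i=1,\dots,p$.*

The weight $|V|$ in part 3 is also needed in the argument of AD. The mean value step in their Lemma 2 concerns an interval of length $\epsilon|\eta-v|$, and the factor $|\eta-v|$ is dropped there.

Some such additions are unavoidable. Appendix B gives two distributions that satisfy all the printed conditions. In the first, (C1) and (C2) hold but (4) is false. In the second, (C1) and (C3) hold but $H$ is infinite.

## 5. Discussion

Under (C1) and (C2), the expansion (4) holds whenever $\hat\theta$ is $\sqrt n$-consistent; see the remark after the proof of Theorem 1. We therefore cover every case of the original statement in which the objective is finite, $H$ is its Hessian, and the estimator has the usual rate. The method does not extend to $q=1$, where $g$ has a jump.

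As in Theorem 2 of AD, the loss (2) uses the population covariance and a fixed label. If the sample covariance $\hat\Sigma$ is used and $E\|X\|^4<\infty$, the same proof gives (4) with $\hat\Sigma$ in place of $\Sigma$ inside the brackets. This contributes an extra term to the influence function. We do not treat dividing points estimated from the data.

## Appendix A

Throughout, $C$ denotes a finite constant. Note that $\|Z\|\ge1$, so that $|R|\le C\|Z\|$.

**Lemma 1** *Under (C1), $E(S)=0$ and $P(R=0)=0$. If $H$ is finite, it is positive definite.*

**Proof.** On bounded sets of $\theta$ we have $\|s(\theta)\|\le C\|Z\|^q$. We may therefore differentiate under the expectation, which gives $E(S)=0$. Since $X$ has a density, $\Sigma$ is positive definite.

Suppose $\psi_0\ne0$. The event $R=0$ confines $X$ to two hyperplanes, so it is null. Also $P(R>0)>0$, for otherwise $E(S)=0$ would give $\Sigma\psi_0=0$.

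Suppose $\psi_0=0$. The last coordinate of $E(S)=0$ reads $P(\tilde Y=1)g(1+t_0)=P(\tilde Y=-1)g(1-t_0)$. One side is positive, hence both are, and $R=1+t_0\tilde Y>0$ always.

In both cases $E\{g'(R)\}>0$. For $h=(\psi^\top,t)^\top$, we have $h^\top Hh=2\psi^\top\Sigma\psi+\lambda E\{g'(R)(h^\top Z)^2\}$. If this vanishes, the first term gives $\psi=0$, and then the second gives $t=0$. □

**Proof of Proposition 1.** Since $g$ is differentiable away from $0$, Lemma 1 gives $\rho_\delta/\delta\to0$ almost surely.

Let $q\ge2$. Then $g$ is the integral of the nonnegative, nondecreasing function $g'$. For $\delta\le1$, both $\rho_\delta/\delta$ and $\|Z\|^2g'(R)$ are therefore at most $\|Z\|^2g'(|R|+\|Z\|)\le C\|Z\|^q$. So $H$ is finite, and dominated convergence applies.

Let $q<2$. Then $H$ is finite by (C2), and

$$|g(a+b)-g(a)|\le|a|^{q-2}|b|\qquad(a\ne0,\ b\in\mathbb R).\tag{6}$$

Indeed, by homogeneity we may take $a=\pm1$. The claims are then $|g(x)-1|\le|x-1|$ and $g(x)\le|x+1|$. Both hold because $g(x)$ lies between $x$ and $1$ and vanishes for $x\le0$.

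By (6), $\rho_\delta/\delta\le2\|Z\|^2|R|^{q-2}$. This bound is integrable over $\{R>0\}$ by the first requirement in (C2). Dominated convergence gives

$$E\{\rho_\delta I(R>0)\}=o(\delta).\tag{7}$$

On $\{R<0\}$ we have $\rho_\delta=\|Z\|g(R+\delta\|Z\|)$, and the second requirement in (C2) completes the proof. □

**Proof of Theorem 1.** The bracket in (4) is $E_nS$. Under (C3) it is $O_P(n^{-1/2})$, because $E(S)=0$. It is thus enough to prove the general statement.

By Proposition 1 and Lemma 1, the smallest eigenvalue $\kappa$ of $H$ is positive. Put $h_n=-H^{-1}E_nS=O_P(a_n)$. Fix $\varepsilon,K>0$ and let $\delta=(K+\varepsilon)a_n$. Averaging (3) over the sample gives, simultaneously for all $\|h\|\le\delta$,

$$\|E_ns(\theta_0+h)-H(h-h_n)\|\le\Delta_n,\qquad \Delta_n=\delta\|E_nA-H\|+\lambda E_n\rho_\delta.\tag{8}$$

The first term of $\Delta_n$ is $o_P(a_n)$ by the law of large numbers. The second has mean $o(a_n)$ by Proposition 1, so it is $o_P(a_n)$ by Markov's inequality.

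Suppose $\|h_n\|\le Ka_n$ and $\Delta_n<\kappa\varepsilon a_n$. For every unit vector $e$, (8) gives

$$e^\top E_ns(\theta_0+h_n+\varepsilon a_ne)\ge\kappa\varepsilon a_n-\Delta_n>0.$$

So along every ray from $\theta_0+h_n$, the sample objective has positive slope at distance $\varepsilon a_n$. By convexity the slope stays positive farther out, and no minimizer lies there. Hence

$$\limsup_nP(\|\hat\theta-\theta_0-h_n\|>\varepsilon a_n)\le\limsup_nP(\|h_n\|>Ka_n).$$

Letting $K\to\infty$ proves the theorem. □

*Remark.* Neither (8) nor the bound on $\Delta_n$ uses the rate of $E_nS$. If $\hat\theta-\theta_0=O_P(n^{-1/2})$, then (8) with $a_n=n^{-1/2}$ and $h=\hat\theta-\theta_0$ shows that $E_nS=O_P(n^{-1/2})$. So (4) holds in that case as well.

**Proof of Corollary 1.** Theorem 1 gives $\hat\psi_r-\psi_{0r}=-E_n\xi_r+o_P(n^{-1/2})$. Since $\mathrm{vec}(ab^\top+ba^\top)=\Lambda_1(a\otimes b)$,

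$$\mathrm{vec}(\hat M-M)=-\Lambda_1E_n\Big(\sum_r\psi_{0r}\otimes\xi_r\Big)+o_P(n^{-1/2}).$$

The sum has mean zero and covariance $\Lambda_2$, and the central limit theorem applies. □

**Proof of Proposition 2.** *Part 1.* If (C2) holds, take expectations in (3) and use Proposition 1.

Conversely, finiteness of the trace of $H$ is the first requirement in (C2), and so (7) holds. Let $e_j$ be the $j$th coordinate vector and take $h=\pm\delta e_j$. By assumption, $s(\theta_0+h)-S-Ah$ has mean $o(\delta)$. By (3) and (7), so does its restriction to $\{R>0\}$, and hence so does its restriction to $\{R<0\}$. On the latter event its $j$th coordinate is $-\lambda Z_jg(R\mp\delta Z_j)$, which vanishes unless $\mp Z_j>0$. Subtracting the results for the two signs gives

$$E\{|Z_j|\,g(R+\delta|Z_j|)I(R<0)\}=o(\delta).$$

With $k=\sqrt{p+1}$ we have $\|Z\|\le k\max_j|Z_j|$. Therefore $\|Z\|g(R+\delta\|Z\|)\le k\sum_j|Z_j|g(R+k\delta|Z_j|)$, and the second requirement follows.

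*Part 2.* The bound $\rho_\delta/\delta\le2\|Z\|^2|R|^{q-2}$ is now integrable over the whole space. Dominated convergence on $\{R<0\}$ gives the second requirement in (C2), and the first is immediate.

*Part 3.* If $\psi_0=0$, then $R$ takes at most two values, both positive, and the claim is clear. Otherwise let $U=\psi_0^\top X$ and $V=\gamma^\top X$, where $\gamma$ runs over an orthonormal basis of $\psi_0^\perp$. The event $|R|>1$ contributes at most $E\|Z\|^2$. On $|R|\le1$ the variable $U$ is bounded, so $\|Z\|^2\le C\sum_\gamma(1+V^2)$.

Put $r=1-\tilde y(u-t_0)$, and apply (5) with $\epsilon=0$ and $t=t_0+2\tilde y$. The power in (5) becomes $|r+2|^{q-1}$, which is at least $1$ for $|r|\le1$. Since $v=\sum_i\gamma_iE(X_i|u,v,\tilde y)$, we get

$$(1+v^2)f(u|v,\tilde y)\le c_0(v,\tilde y)+|v|\sum_{i=1}^pc_i(v,\tilde y)\qquad(|r|\le1).$$

Denote the right side by $c(v,\tilde y)$. Conditioning on $(V,\tilde Y)$ gives

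$$E\{(1+V^2)|R|^{q-2}I(|R|\le1)\}\le E\{c(V,\tilde Y)\}\int_{-1}^1|r|^{q-2}dr<\infty.\qquad\square$$

## Appendix B

In both examples $p=2$ and $Y=\tilde Y$. The class densities $f_{\tilde y}$ are continuous, the density of $X$ is positive exactly on a convex open set, and $E\|X\|^2<\infty$. Since $(U,V)$ determines $X$ linearly, the continuity condition of AD holds. For the same reason, (5) holds with integrable bounds provided

$$\int\sup_{x:\,\gamma^\top x=v}(1+\|x\|)^qf_{\tilde y}(x)\,dv<\infty\qquad\text{for all }\gamma\ne0.\tag{9}$$

Indeed, one can take each $c_i$ to be a multiple of the integrand divided by the density of $V$ given $\tilde Y$. So (9) is the only printed condition left to check.

**Example 1: the expansion can fail without (C3).** Let $q=2$. Let $X_1$ and $X_2$ be independent with mean zero, and with continuous densities that are positive exactly on $(-1,\infty)$ and $(-1,1)$ respectively. Let the density of $X_1$ be a constant multiple of $x^{-7/2}$ for large $x$. Set $P(\tilde Y=1|X)=\{X_1(1-X_1)\}^+$. Then (C1) and (C2) hold. So does (9), whose integrand is $O\{(1+|v|)^{-3/2}\}$.

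We have $\tilde YX_1<1$ and $E(Z)=(\mu,0,\tau)^\top$, with $\mu>0$ and $|\tau|<1$. On the open set

$$\mathcal O=\{\theta:\psi_1>0,\ \psi_1+|\psi_2|+|t|<1\}$$

we have $1-\theta^\top Z>0$ for every observation. There $s(\theta)=A\theta-\lambda Z$ with $A=2\Sigma^\dagger+\lambda ZZ^\top$. The mean of this matrix is $H=\mathrm{diag}\{(2+\lambda)\Sigma,\lambda\}$, which is diagonal. Fix $\lambda$ so small that

$$\theta_0=\lambda H^{-1}E(Z)=\left(\frac{\lambda\mu}{(2+\lambda)\Sigma_{11}},\,0,\,\tau\right)^\top$$

lies in $\mathcal O$. By convexity it is the population minimizer.

Put $H_n=E_nA$. With probability tending to one, $\lambda H_n^{-1}E_nZ$ also lies in $\mathcal O$ and hence equals $\hat\theta$. The remainder in (4) is then exactly

$$\hat\theta-\theta_0+H^{-1}E_nS=H^{-1}(H_n-H)H_n^{-1}E_nS.\tag{10}$$

We use the following stable limit theorem (Feller, 1971, Section XVII.5). If i.i.d. nonnegative variables have tail probability asymptotic to $cy^{-\alpha}$, with $c>0$ and $1<\alpha<2$, then their centered sum divided by $n^{1/\alpha}$ converges in distribution to a nondegenerate stable law.

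For $X_1^2$ we have $\alpha=5/4$, so $n^{1/5}\lambda(E_nX_1^2-EX_1^2)$ converges to a nondegenerate stable variable $D$. All other entries of $ZZ^\top$, and all entries of $Z$, have finite variance. Therefore $n^{1/5}(H_n-H,\,E_nS)$ converges in distribution to $(De_1e_1^\top,\,D\psi_{01}e_1)$. It follows that $n^{2/5}$ times (10) converges to $\psi_{01}H_{11}^{-2}D^2e_1$, which is almost surely nonzero. The remainder has exact order $n^{-2/5}$, and (4) is false.

**Example 2: $H$ can be infinite when $q<2$.** Let $q=3/2$. Let $\tilde Y$ be uniform on $\{-1,1\}$ and $X=\tilde YT$, where $T$ is independent of $\tilde Y$ and has density proportional to

$$\varphi(x)+\sum_{k\ge1}\sum_{\pm}5^{-k}\left\{1-2^k\|x-(1,\pm4^k)^\top\|\right\}^+.$$

Here $\varphi$ is the $N\{(1/2,0)^\top,\sigma^2I_2\}$ density, with $\sigma$ so small that $\int x_1g(1-x_1)\varphi(x)\,dx>0$. The bumps lie in $\{x_1>0\}$, so $E\{T_1g(1-T_1)\}>0$. Choose $\lambda=2E(T_1^2)/E\{T_1g(1-T_1)\}$. At $\theta=(1,0,0)^\top$, the first coordinate of $E\{s(\theta)\}$ vanishes by this choice, and the other two vanish by symmetry. Hence this point is $\theta_0$, and $R=1-T_1$.

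A bump with index $k$ has mass of order $20^{-k}$. On it, $\|Z\|^2$ is of order $16^k$ and $|R|\le2^{-k}$. So (C1) and (C3) hold. The bump contributes $O(8^k5^{-k}2^{-k})$ to the integral in (9), and these terms are summable.

On half of the bump, however, $0<R\le2^{-k}$. Its contribution to $E\{\|Z\|^2g'(R)\}$ is thus at least a constant times $16^k20^{-k}2^{k/2}=(4\sqrt2/5)^k$. Since $4\sqrt2>5$, the trace of $H$ is infinite.
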